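\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\TBB}{\mathcal T_{BB}}
\newcommand{\hatQ}{\widehat{\mathcal Q}}
\newcommand{\hPC}{\widehat{PC}_2}
\newcommand{\uh}{\hat u}
\newcommand{\ph}{\hat p}
\newcommand{\Psih}{\hat\Psi}
\newcommand{\dP}{\delta\Psi}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ddiv}{div}

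\title[Second order conditions for bilinear systems]{A short proof of second order conditions\\ for singular bilinear control problems;\\ application to the Schr\"odinger equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the second order conditions of Aronna, Bonnans and Kr\"oner for bilinear evolution equations with a bounded scalar control that enters the cost linearly. The hypotheses are theirs: regular commutators, and an extremal with finitely many arcs, strict complementarity, and a strict generalized Legendre condition at bang-bang junctions. The proof rests on one integration by parts against a transformed costate, and needs no compactness. If there is no bang-bang junction, it gives their equivalence between weak quadratic growth and uniform positivity of the transformed second variation. In the presence of such junctions that equivalence can fail. We prove the two implications that survive, and restore the equivalence by adding a jump term when the switching function is differentiable at these junctions, as it is in the application to the Schr\"odinger equation.
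\end{abstract}

\maketitle

\section{Introduction}

In this paper we give a direct proof of second order conditions for singular optimal control problems governed by a bilinear equation in a reflexive Banach space. The model is the Schr\"odinger equation on a bounded open set $\Omega\subset\RR^n$,
\[
i\dot\Psi+\Delta\Psi-u(t)b_2(x)\Psi=0,\qquad \Psi(0)=\Psi_0,
\]
with Dirichlet conditions, bounds $u_m\le u(t)\le u_M$, and the cost
\[
\alpha_1\int_0^Tu\dd t+\half\int_0^T\|\Psi-\Psi_d\|_{L^2(\Omega)}^2\dd t+\half\|\Psi(T)-\Psi_{dT}\|_{L^2(\Omega)}^2 .
\]
As the cost has no term in $u^2$, its growth near a solution $\uh$ is measured through the primitive $w$ of $v=u-\uh$. This idea goes back to Goh \cite{Goh}. For ordinary differential equations it was developed by Dmitruk \cite{Dmi} and Aronna et al.\ \cite{ABDL}, and for parabolic equations by Bonnans \cite{Bon}.

The main theorem of Aronna, Bonnans and Kr\"oner \cite[Thm.~6.5]{ABK}, applied to the Schr\"odinger equation in \cite[Thm.~7.7]{ABK}, says that under structural hypotheses, growth of order $\|w\|_2^2+w(T)^2$ is equivalent to the uniform positivity of a quadratic form $\hatQ$ on a cone $PC_2$. Its proof is referred to the companion paper \cite{ABKreal}. There one computes the second variation, applies the Goh transform to it by means of a commutator calculus, and transforms the equations of the state increment and of the linearization error in order to refine the Taylor expansion. Sufficiency is obtained, as in \cite{ABDL}, by contradiction and weak limits. The application in \cite{ABK} also involves a compactness hypothesis, checked by Faedo--Galerkin estimates and the Aubin--Lions lemma.

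Our contribution is to replace this chain by two elementary steps.
\begin{enumerate}
\item We transform the \emph{costate}. Testing the equation of the state increment with $\ph-w\B_2^*\ph$, where $\ph$ is the costate and $\B_2$ the control operator, gives an exact formula for the cost from which $\hatQ$ can be read off. The first order, necessary and sufficient conditions all follow from it.
\item We prove sufficiency by a direct estimate. A variation is the sum of a part lying in the cone, a part concentrated near the junction times, and a part that is controlled by the first order term.
\end{enumerate}
The only results we quote are basic facts on linear semigroups.

The statement of \cite[Thm.~6.5]{ABK} needs a correction when $\uh$ jumps from one bound to the other. The cone $PC_2$ is defined there as a closure, and is described in \cite[Prop.~6.4]{ABK} by conditions on each arc, which define a space $\hPC$. The two sets agree if there is no bang-bang junction, and we then prove the equivalence as stated. In general we prove necessity on $PC_2$ and sufficiency on $\hPC$, and we show by an example that neither converse holds. The distinction between two such cones is already made by the same authors in \cite{ABKstate}. If the switching function is differentiable at the bang-bang junctions, a few more lines close the gap, by adding a jump term to $\hatQ$. Terms of this kind are classical in finite dimension; see Milyutin and Osmolovskii \cite{MO} and Agrachev et al.\ \cite{ASZ}, and Poggiolini and Stefani \cite{PS} for extremals that also have a singular arc. We do not discuss the separate results of \cite{ABK} on costs that are strongly convex in the control.

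Our test function has antecedents. In finite dimension, adjoint variables are transformed in the study of linearized optimality systems by Aronna et al.\ \cite{ABM} and Felgenhauer \cite{Fel}. The factor $I-w\B_2^*$ is the first order part of the gauge transformation used for controllability by Beauchard and Morancey \cite{BM}. The exact formula obtained by testing with $\ph$ itself is \cite[Prop.~5.2]{ABK}.

Section~\ref{sec:setting} contains the setting and Section~\ref{sec:exp} the expansion of the cost. The optimality conditions are proved in Section~\ref{sec:soc} and applied to the Schr\"odinger equation in Section~\ref{sec:schr}. Section~\ref{sec:ex} gives the example.

\section{The control problem in a semigroup setting}\label{sec:setting}

\subsection{Statement of the problem}
Let $\Hs$ be a reflexive Banach space, real or complex. In the complex case the pairing $(\pi,y):=\Re\langle\pi,y\rangle$ identifies the antidual $\Hs^*$ with the real dual of $\Hs$, and conjugate transposes with real adjoints. So we treat $\Hs$ as a real space. Integrals without limits are taken over $(0,T)$, and $\|\cdot\|_s$ is the $L^s$ norm in time of scalar or vector valued functions.

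Let $e^{-t\A}$ be a strongly continuous semigroup on $\Hs$. Given $\Psi_0,\B_1\in\Hs$, $\B_2\in\mathcal L(\Hs)$ and $f\in L^\infty(0,T;\Hs)$, the state $\Psi=\Psi[u]$ is the mild solution of
\begin{equation}\label{state}
\dot\Psi+\A\Psi=f+u(\B_1+\B_2\Psi),\qquad\Psi(0)=\Psi_0 .
\end{equation}
Let $q(y)=(Qy,y)$ and $q_T(y)=(Q_Ty,y)$, with $Q,Q_T\in\mathcal L(\Hs,\Hs^*)$ symmetric, and let $\alpha_1\in\RR$, $\Psi_d\in C([0,T];\Hs)$, $\Psi_{dT}\in\Hs$. The problem is to minimize
\[
F(u):=\alpha_1\int u+\half\int q(\Psi-\Psi_d)+\half q_T(\Psi(T)-\Psi_{dT})
\]
over $\Uad:=\{u\in L^1(0,T);\ u_m\le u\le u_M\text{ a.e.}\}$, where $D:=u_M-u_m>0$.

Fix $\uh\in\Uad$, with state $\Psih$, and set
\[
\B(t):=\B_1+\B_2\Psih(t),\qquad g(t):=Q(\Psih(t)-\Psi_d(t)).
\]
The costate $\ph$ and the switching function $\Lambda\in C([0,T])$ are defined by
\[
-\dot\ph+\A^*\ph=g+\uh\B_2^*\ph,\quad \ph(T)=Q_T(\Psih(T)-\Psi_{dT});\qquad \Lambda:=\alpha_1+(\ph,\B).
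\]

\subsection{Calculus rules}
For $u\in\Uad$ put
\[
L_uy:=\dot y+\A y-u\B_2y,\qquad L_u^*\pi:=-\dot\pi+\A^*\pi-u\B_2^*\pi .
\]
The equations $L_uy=k$ and $L_u^*\pi=l$, with $y,\pi$ continuous and $k,l$ integrable, are understood in the mild sense. By Ball's theorem \cite{Ball}, $L_uy=k$ holds iff for each $\phi\in\dom(\A^*)$ the function $(\phi,y)$ is absolutely continuous and
\[
\ddt(\phi,y)+(\A^*\phi,y)=(\phi,u\B_2y+k)\quad\text{a.e.}
\]
By reflexivity, $e^{-t\A^*}=(e^{-t\A})^*$ is strongly continuous \cite[Ch.~1, Cor.~10.6]{Pazy} and $\A^{**}=\A$. So the same characterization applies to $L_u^*$, with test vectors in $\dom(\A)$.

For absolutely continuous real $w$, and with $C$ independent of $u\in\Uad$, we have
\begin{gather}
L_u(wy)=wL_uy+\dot wy,\qquad L_u^*(w\pi)=wL_u^*\pi-\dot w\pi,\label{leibniz}\\
\|y\|_\infty\le C\|L_uy\|_1\quad\text{if }y(0)=0,\label{gronwall}\\
(\pi(t),y(t))-(\pi(0),y(0))=\int_0^t\big((\pi,L_uy)-(L_u^*\pi,y)\big).\label{green}
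\end{gather}
Indeed, \eqref{leibniz} is clear from the weak form, and \eqref{gronwall} is Gronwall's lemma. In \eqref{green} the terms in $u$ cancel, so we may take $u=0$. It then suffices to insert the variation of constants formula for $y$ in $(\pi(t),y(t))+\int_0^t(l,y)$, and to use Fubini's theorem and $\pi(s)=e^{-(t-s)\A^*}\pi(t)+\int_s^te^{-(r-s)\A^*}l(r)\dd r$.

\subsection{Commutators}
Let $E_1\supset\dom(\A)$ be a Banach space, continuously included in $\Hs$, to which $e^{-t\A}$ restricts as a strongly continuous semigroup and $\B_2$ as a bounded operator. Then $\dom(\A)$ is dense in $E_1$, since it contains the domain of the restricted generator. We assume throughout that, for $k=1,2$:
\begin{equation}\label{hyp}
\left\{\begin{array}{ll}
\text{(i)}&\B_1\in\dom(\A),\quad \B_2\dom(\A)\subset\dom(\A),\\
&\B_2^*\dom(\A^*)\subset\dom(\A^*);\\[2pt]
\text{(ii)}&[\A,\B_2^k]:=\A\B_2^k-\B_2^k\A\text{ extends to }M_k\in\mathcal L(E_1,\Hs);\\[2pt]
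\text{(iii)}&\Psih\in L^2(0,T;E_1),\quad \B_2^2f\in C([0,T];\Hs),\\
&M_k^*\ph\in C([0,T];\Hs^*).
\end{array}\right.
\end{equation}
All of these are among the standing hypotheses of \cite[Sec.~6]{ABK}. Set
\begin{align*}
b&:=-\B_2f-M_1\Psih-\A\B_1\in L^2(0,T;\Hs),\\
g_1&:=\B_2^*g-M_1^*\ph\in C([0,T];\Hs^*).
\end{align*}

\begin{lemma}\label{lem:comm}
We have $L_{\uh}\B=-b$ and $L_{\uh}^*(\B_2^*\ph)=g_1$.
\end{lemma}

\begin{proof}
Let $\phi\in\dom(\A^*)$. The identity $(\A^*\phi,\B_2y)-(\A^*\B_2^*\phi,y)=(\phi,M_1y)$ holds for $y\in\dom(\A)$, hence for $y\in E_1$. So testing \eqref{state} with $\B_2^*\phi$ gives
\[
\ddt(\phi,\B)+(\A^*\phi,\B)=(\phi,\A\B_1+M_1\Psih+\B_2f+\uh\B_2\B).
\]
Let $y\in\dom(\A)$. As $\A\B_2y=\B_2\A y+M_1y$, testing the costate equation with $\B_2y$ gives
\[
-\ddt(\B_2^*\ph,y)+(\B_2^*\ph,\A y)=(g_1+\uh\B_2^*\B_2^*\ph,y).
\]
These are the weak forms of the two equations.
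\end{proof}

\section{Expansion of the cost}\label{sec:exp}

\subsection{The quadratic form}
For $X=(w,h)\in L^2(0,T)\times\RR$ write $|X|^2:=\|w\|_2^2+h^2$. Let $\xi=\xi[w]$ solve $L_{\uh}\xi=wb$, $\xi(0)=0$. By \eqref{gronwall},
\begin{equation}\label{xi}
\|\xi[w]\|_\infty\le C\|wb\|_1\le C'\|w\|_2 .
\end{equation}
Define the continuous quadratic form
\begin{equation}\label{Qhat}
\begin{split}
\hatQ(X):={}&\int\big(q(\xi)+2w(Q\B+g_1,\xi)+Rw^2\big)+q_T(\xi(T)+h\B(T))\\
&+2h(\ph(T),\B_2\xi(T))+h^2(\ph(T),\B_2\B(T)),
\end{split}
\end{equation}
where
\begin{align*}
R&:=q(\B)+(g,\B_2\B)+(\ph,r),\\
r&:=\B_2^2f-\A\B_2\B_1+2\B_2\A\B_1-[M_1,\B_2]\Psih=-M_1\B-\B_2b .
\end{align*}
We have $M_2=M_1\B_2+\B_2M_1$ on $\dom(\A)$, hence on $E_1$. Thus
\[
(\ph,[M_1,\B_2]\Psih)=2(M_1^*\ph,\B_2\Psih)-(M_2^*\ph,\Psih),
\]
and $R$ is continuous on $[0,T]$ by \eqref{hyp}(iii). By \eqref{green} and Lemma~\ref{lem:comm}, the function $\sigma:=(\B_2^*\ph,\B)$ is absolutely continuous with $\dot\sigma=-(\ph,\B_2b)-(g_1,\B)$. Therefore
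\begin{equation}\label{R}
R=q(\B)+2(g_1,\B)+\dot\sigma .
\end{equation}

\begin{remark}
This is the form of \cite[Sec.~6]{ABK}, up to a misprint there: the factor $2$ of the term $h(\ph(T),\B_2\xi(T))$ is missing. It is needed for $\hatQ$ to be the second variation; compare \cite[(3.27)]{ABKstate}.
\end{remark}

On small sets only the term $\int Rw^2$ matters. Denote by $\hatQ(\cdot\,;\cdot)$ the symmetric bilinear form of $\hatQ$.

\begin{lemma}\label{lem:loc}
There is a function $\omega$, with $\omega(\rho)\to0$ as $\rho\to0$, such that
\[
\Big|\hatQ\big(X;(e,0)\big)-\int Rwe\Big|\le\omega(\rho)\,|X|\,\|e\|_2
\]
for all $X=(w,h)$ and all $e\in L^2(0,T)$ vanishing outside a set $N$ of measure at most $\rho$.
\end{lemma}

\begin{proof}
Each term of the difference pairs $\xi[e]$ with one of $\xi[w]$, $w$, $h$, or else pairs $e$ with $\xi[w]$. By \eqref{xi} the difference is therefore bounded by
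\[
C|X|\big(\|eb\|_1+\|e\|_1\big)\le C|X|\,\|e\|_2\Big(\int_N(1+\|b\|)^2\Big)^{1/2}.
\]
The last integral tends to $0$ with $\rho$, uniformly in $N$.
\end{proof}

\subsection{Goh transform of the costate}
With $u\in\Uad$ we associate
\begin{equation}\label{vwX}
v:=u-\uh,\qquad w(t):=\int_0^tv,\qquad h:=w(T),\qquad X:=(w,h).
\end{equation}

\begin{proposition}\label{prop:exp}
For $u\in\Uad$ and $\|v\|_1\to0$,
\begin{equation}\label{exp}
F(u)=F(\uh)+\int\Lambda v+\half\hatQ(X)+o(|X|^2).
\end{equation}
\end{proposition}

\begin{proof}
(a) \emph{An exact formula.} Set $\dP:=\Psi[u]-\Psih$ and $P:=\ph-w\B_2^*\ph$. Since $L_u^*=L_{\uh}^*-v\B_2^*$, the state equation, \eqref{leibniz} and Lemma~\ref{lem:comm} give
\[
L_u\dP=v\B,\qquad L_u^*P=g-wg_1+vw(\B_2^*)^2\ph .
\]
The point is that the term $v\B_2^*\ph$ has cancelled. Formula \eqref{green} for the pair $(P,\dP)$ reads
\begin{multline*}
(\ph(T),\dP(T))+\int(g,\dP)=h(\ph(T),\B_2\dP(T))\\
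+\int\big(v(\ph,\B)-vw\sigma+w(g_1,\dP)-vw(\ph,\B_2^2\dP)\big).
\end{multline*}
The left side equals $F(u)-F(\uh)-\alpha_1\int v-\half\int q(\dP)-\half q_T(\dP(T))$. Since $2\int vw\sigma=h^2\sigma(T)-\int\dot\sigma w^2$, we obtain
\begin{equation}\label{exact}
F(u)-F(\uh)=\int\Lambda v+\half S(\dP)-\int vw(\ph,\B_2^2\dP),
\end{equation}
where
\[
S(y):=\int\big(q(y)+2w(g_1,y)+\dot\sigma w^2\big)+q_T(y(T))+2h(\ph(T),\B_2y(T))-h^2\sigma(T).
\]
For $z:=\xi[w]+w\B$, relations \eqref{Qhat} and \eqref{R} give $S(z)=\hatQ(X)$.

(b) \emph{The remainder.} By \eqref{xi}, $\|z\|_2+\|z(T)\|\le C|X|$. By \eqref{leibniz} and Lemma~\ref{lem:comm}, $L_{\uh}z=v\B$, so that $L_u(\dP-z)=v\B_2z$. As $\|v\|_2^2\le D\|v\|_1\to0$, \eqref{gronwall} gives
\[
\|\dP-z\|_\infty\le C\|v\|_2\|z\|_2=o(|X|).
\]
Hence $S(\dP)=S(z)+o(|X|^2)$. It also follows that $\|\dP-w\B\|_\infty\le C|X|$, while $\|vw\|_1\le\|v\|_2\|w\|_2=o(|X|)$. So the last integral in \eqref{exact} equals $\int vw^2\psi+o(|X|^2)$, where $\psi:=(\ph,\B_2^2\B)$ is continuous and independent of $u$.

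For $\chi\in C^1([0,T])$ we have $3\int vw^2\chi=h^3\chi(T)-\int w^3\dot\chi$. As $|v|\le D$ and $\|w\|_\infty\le\|v\|_1$,
\[
\Big|\int vw^2\psi\Big|\le\big(D\|\psi-\chi\|_\infty+\|\chi\|_{C^1}\|v\|_1\big)|X|^2 .
\]
Since $\chi$ can be taken uniformly close to $\psi$, the left side is $o(|X|^2)$.
\end{proof}

For the treatment of such cubic terms in finite dimension, see \cite{ABDL}.

\section{Second order optimality conditions}\label{sec:soc}

\subsection{Necessary conditions}
The first order condition is
\begin{equation}\label{first}
\uh=u_m\text{ a.e.\ on }\{\Lambda>0\},\qquad\uh=u_M\text{ a.e.\ on }\{\Lambda<0\}.
\end{equation}
It implies $\Lambda v=|\Lambda v|$ a.e.\ for every $u\in\Uad$. The critical cone $C(\uh)$ consists of those $v\in L^1(0,T)$ for which, almost everywhere, $\Lambda v=0$, $v\ge0$ where $\uh=u_m$, and $v\le0$ where $\uh=u_M$. We let $PC_2$ be the closure in $L^2(0,T)\times\RR$ of
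\[
PC:=\{(w,w(T));\ w\in W^{1,\infty}(0,T),\ w(0)=0,\ \dot w\in C(\uh)\}.
\]

\begin{definition}
An open interval is a \emph{lower} (resp.\ \emph{upper}) \emph{boundary arc} if $\uh=u_m$ (resp.\ $\uh=u_M$) a.e.\ on it. It is a \emph{singular arc} if $\uh$ is essentially bounded away from $u_m$ and $u_M$ on each of its compact subsets.

A quadratic form is \emph{uniformly positive} on a set if it is at least $\alpha|X|^2$ there, for some $\alpha>0$. The \emph{weak quadratic growth condition} holds if, for some $\beta>0$ and all $u\in\Uad$ with $\|v\|_1$ small enough,
\begin{equation}\label{growth}
F(u)\ge F(\uh)+\beta\big(\|w\|_2^2+w(T)^2\big).
\end{equation}
\end{definition}

\begin{proposition}\label{prop:nec}
Let \eqref{growth} hold with some $\beta\ge0$, for all $u\in\Uad$ with $\|v\|_\infty$ small enough. Then \eqref{first} holds, and $\hatQ(X)\ge2\beta|X|^2$ on $PC_2$.
\end{proposition}

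\begin{proof}
Let $\uh+v\in\Uad$. By \eqref{exp} applied to $\uh+sv$, as $s\downarrow0$,
\[
s\int\Lambda v+\half s^2\hatQ(X)+o(s^2)\ge\beta s^2|X|^2 .
\]
So $\int\Lambda v\ge0$ for all such $v$, which gives \eqref{first}. Moreover $\hatQ(X)\ge2\beta|X|^2$ if $\Lambda v=0$.

Now take a bounded $v\in C(\uh)$. Let $v_n$ be $0$ where $0<\operatorname{dist}(\uh,\{u_m,u_M\})<1/n$, and equal to $v$ elsewhere. The above applies to a small positive multiple of $v_n$, and $v_n\to v$ in $L^1(0,T)$. We conclude by homogeneity and continuity of $\hatQ$.
\end{proof}

\begin{lemma}\label{lem:R}
Let \eqref{first} hold, and let $\hatQ(X)\ge\alpha|X|^2$ on $PC_2$ for some $\alpha\ge0$. Then $R\ge\alpha$ on the closure of each singular arc.
\end{lemma}

\begin{proof}
On a singular arc $\Lambda=0$, so $(e,0)\in PC$ for every smooth $e$ with compact support in the arc. Take $\|e\|_2=1$ and let the support shrink to a point $t$. By Lemma~\ref{lem:loc} and the continuity of $R$, we get $\alpha\le\hatQ(e,0)\to R(t)$. The inequality extends to the endpoints by continuity.
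\end{proof}

\subsection{Sufficient conditions}
We now make the structural hypotheses of \cite[Thm.~6.5]{ABK}:
\begin{equation}\label{struct}
\left\{\begin{array}{ll}
\text{(i)}&\text{finitely many \emph{junction times} divide $(0,T)$ into}\\
&\text{maximal boundary and singular arcs;}\\[2pt]
\text{(ii)}&\text{$\Lambda$ does not vanish inside a boundary arc, nor at $0$}\\
&\text{(resp.\ $T$) if the first (resp.\ last) arc is a boundary arc;}\\[2pt]
\text{(iii)}&\text{$R>0$ on the set $\TBB$ of bang-bang junctions.}
\end{array}\right.
\end{equation}
Here a \emph{bang-bang junction} is a junction between a lower and an upper arc. From now on arcs are maximal.

Let $\hPC$ be the closed subspace of pairs $(w,h)$ such that $w$ is constant on each boundary arc, with value $0$ on an initial one and $h$ on a final one. For $\tau\in\TBB$, the jump $[w]_\tau:=w(\tau+)-w(\tau-)$ is a continuous linear form on $\hPC$. Call $(w,h)\in\hPC$ \emph{regular} if
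\begin{equation}\label{regular}
w(t)=\int_0^t\varphi+\sum_{\tau\in\TBB,\ \tau<t}[w]_\tau,\qquad h=w(T),
\end{equation}
with $\varphi$ smooth and compactly supported in the union of the singular arcs. The next lemma is an elementary counterpart of \cite[Lemma~8.1]{ABDL}.

\begin{lemma}\label{lem:cone}
Let \eqref{first} and \eqref{struct} hold. Then the regular elements are dense in $\hPC$, and
\[
PC_2=\{(w,h)\in\hPC;\ [w]_\tau=0\text{ for all }\tau\in\TBB\}.
\]
\end{lemma}

\begin{proof}
Let $(w,h)\in\hPC$. On each singular arc approximate $w$ in $L^2$ by a smooth function that is constant near each endpoint. As this constant take the value of $w$ on the adjacent boundary arc if there is one, $h$ at the endpoint $T$, and $0$ otherwise. The result is regular, with the same jumps, and lies in $PC$ if these vanish. Conversely, critical directions vanish on boundary arcs by \eqref{struct}(ii), so $PC$ is contained in the closed set on the right.
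\end{proof}

\begin{theorem}\label{thm:main}
Let \eqref{hyp}, \eqref{first} and \eqref{struct} hold.
\begin{itemize}
\item[(i)] Weak quadratic growth implies that $\hatQ$ is uniformly positive on $PC_2$.
\item[(ii)] If $\hatQ$ is uniformly positive on $\hPC$, then weak quadratic growth holds.
\end{itemize}
In particular, if there is no bang-bang junction, weak quadratic growth holds iff $\hatQ$ is uniformly positive on $PC_2=\hPC$.
\end{theorem}

\begin{proof}
In view of Proposition~\ref{prop:nec} and Lemma~\ref{lem:cone}, only (ii) needs a proof. Let $\hatQ(X)\ge\alpha|X|^2$ on $\hPC$. Each junction time is in $\TBB$ or is an endpoint of a singular arc, so $R$ is positive there by \eqref{struct}(iii) and Lemma~\ref{lem:R}. Decreasing $\alpha>0$, we may assume that $R\ge\alpha$ near the junction times.

(a) \emph{Splitting.} For small $\varepsilon>0$, divide the union of the boundary arcs into the set $N$ of points at distance less than $\varepsilon$ from a junction time, and the remaining set $G$. By \eqref{struct}(ii), $|\Lambda|$ has a positive lower bound on $G$. Given $u\in\Uad$, write $X=X_0+X_1$, where $X_0$ and $X_1=(w_1,h_1)$ are associated as in \eqref{vwX} with $v\one_G$ and $v-v\one_G$. Then
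\begin{equation}\label{X0}
|X_0|\le C_\varepsilon\ell,\qquad\text{where }\ell:=\int_G\Lambda v=\int_G|\Lambda v| .
\end{equation}
For each boundary arc $I$, the function $w_1$ is constant on the interval $I\cap G$. Let $\bar w$ be equal to this constant on all of $I$, and to $w_1$ on the singular arcs. Then
\[
X_1=\bar X+(e,0),\qquad\bar X:=(\bar w,h_1)\in\hPC,\qquad e:=w_1-\bar w=0\text{ outside }N .
\]

(b) \emph{Positivity at $X_1$.} Since $\bar w$ is constant on boundary arcs, $\|\bar w\one_N\|_2\le C\sqrt\varepsilon\,|\bar X|$. Lemma~\ref{lem:loc}, applied to $2\bar X+(e,0)$ and $e$, gives
\begin{equation}\label{split}
\begin{split}
\hatQ(X_1)&\ge\hatQ(\bar X)+\int R(2\bar w+e)e-\omega(|N|)\big(2|\bar X|+\|e\|_2\big)\|e\|_2\\
&\ge\hatQ(\bar X)+\alpha\|e\|_2^2-\theta(\varepsilon)\big(|\bar X|^2+\|e\|_2^2\big),
\end{split}
\end{equation}
where $\theta(\varepsilon)$ is independent of $u$ and tends to $0$ with $\varepsilon$. Fix $\varepsilon$ such that $\theta(\varepsilon)\le\alpha/2$. As $\hatQ(\bar X)\ge\alpha|\bar X|^2$ and $\Lambda v\ge0$,
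\begin{equation}\label{key}
2\int_N\Lambda v+\hatQ(X_1)\ge\frac\alpha2\big(|\bar X|^2+\|e\|_2^2\big)\ge\frac\alpha4|X_1|^2 .
\end{equation}

(c) \emph{Conclusion.} The values of the continuous form $\hatQ-\frac\alpha4|\cdot|^2$ at $X$ and at $X_1$ differ by at most $C(|X|+|X_0|)|X_0|$. By \eqref{X0} and Young's inequality this is at most $\frac\alpha8|X|^2+2C'\ell^2$, with $C'$ independent of $u$. Since $\int\Lambda v=\ell+\int_N\Lambda v$, relations \eqref{exp} and \eqref{key} yield
\[
F(u)-F(\uh)\ge\ell-C'\ell^2+\frac\alpha{16}|X|^2+o(|X|^2).
\]
Finally $0\le\ell\le\|\Lambda\|_\infty\|v\|_1$, so that $\ell-C'\ell^2\ge0$ when $\|v\|_1$ is small.
\end{proof}

\subsection{Bang-bang junctions}
The term $\int_N\Lambda v$ in \eqref{key} was used only through its sign. It accounts exactly for the gap between (i) and (ii). Assume that
\begin{equation}\label{diff}
\Lambda\text{ is differentiable at each }\tau\in\TBB,
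\end{equation}
and define on $\hPC$ the continuous form
\[
\hatQ_{BB}(w,h):=\frac1D\sum_{\tau\in\TBB}|\dot\Lambda(\tau)|\,[w]_\tau^2 .
\]

\begin{remark}\label{rem:C1}
By \eqref{green} and Lemma~\ref{lem:comm},
\[
\dot\Lambda=-(\ph,b)-(g,\B)=(\ph,\B_2f+\A\B_1)+(M_1^*\ph,\Psih)-(g,\B).
\]
So $\Lambda$ is of class $C^1$, and \eqref{diff} holds, as soon as $\B_2f$ or $b$ is continuous. The function $b$, denoted by $b_z^1$ in \cite[Sec.~6]{ABK}, is taken to be continuous there.
\end{remark}

\begin{theorem}\label{thm:bb}
Let \eqref{hyp}, \eqref{first}, \eqref{struct} and \eqref{diff} hold. Then weak quadratic growth holds iff $\hatQ+\hatQ_{BB}$ is uniformly positive on $\hPC$.
\end{theorem}

\begin{proof}
Note that $\Lambda(\tau)=0$ for $\tau\in\TBB$, since $\Lambda$ changes sign there.

(a) Let $\hatQ+\hatQ_{BB}\ge\alpha|\cdot|^2$ on $\hPC$. As $\hatQ_{BB}$ vanishes on $PC_2$, Lemma~\ref{lem:R} still applies, and the previous proof is unchanged up to \eqref{split}. It suffices to recover \eqref{key}.

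For $\tau\in\TBB$ we have $[\bar w]_\tau=\int_{\tau-\varepsilon}^{\tau+\varepsilon}v$. The signs of $v$ on the two sides of $\tau$ are opposite. So on one side, say the right one, $m(s):=\int_\tau^{\tau+s}|v|$ satisfies $m(\varepsilon)\ge|[\bar w]_\tau|$. As $m(s)\le Ds$,
\[
2\int_{\tau-\varepsilon}^{\tau+\varepsilon}|t-\tau|\,|v(t)|\dd t\ge\frac2D\int_0^\varepsilon m\dot m\ge\frac{[\bar w]_\tau^2}D .
\]
By \eqref{diff} it follows that $2\int_N\Lambda v\ge\hatQ_{BB}(\bar X)-\theta_1(\varepsilon)|\bar X|^2$, where $\theta_1(\varepsilon)$ is independent of $u$ and tends to $0$ with $\varepsilon$. Adding this to \eqref{split} gives \eqref{key} for small $\varepsilon$.

(b) Let \eqref{growth} hold, and let $X=(w,h)\in\hPC$ be regular, with $\varphi$ as in \eqref{regular}. For small $s>0$ and $\tau\in\TBB$, let $J_{\tau,s}$ be the interval of length $s|[w]_\tau|/D$ with endpoint $\tau$ that lies in the lower arc if $[w]_\tau>0$, and in the upper arc otherwise. Set
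\[
v_s:=s\varphi+D\sum_{\tau\in\TBB}\operatorname{sign}([w]_\tau)\one_{J_{\tau,s}} .
\]
Then $\uh+v_s\in\Uad$, $\|v_s\|_1=O(s)$, and the associated pair $X_s$ satisfies $X_s/s\to X$. Since $\Lambda\varphi=0$, we have $\int\Lambda v_s=\half s^2\hatQ_{BB}(X)+o(s^2)$. So \eqref{exp} and \eqref{growth} give $\hatQ(X)+\hatQ_{BB}(X)\ge2\beta|X|^2$. By Lemma~\ref{lem:cone} this extends to $\hPC$.
\end{proof}

\section{Application to the Schr\"odinger equation}\label{sec:schr}

\subsection{Statement of the problem}
Let $\Omega\subset\RR^n$ be open and bounded, $\Hs:=L^2(\Omega;\CC)$ and $V:=H_0^1(\Omega;\CC)$. Let $a$ be a real, symmetric, uniformly positive definite matrix with entries in $C^1(\bar\Omega)$. The operator $\A_0y:=-\ddiv(a\nabla y)$, with domain $\{y\in V;\ \A_0y\in\Hs\}$, is self-adjoint and positive, and $V=\dom(\A_0^{1/2})$. Its domain is $H^2\cap V$, as in \cite{ABK}, when $\partial\Omega$ is smooth, but we do not need this. Consider
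\begin{equation}\label{schr}
\dot\Psi+i\A_0\Psi=f-iub_2\Psi,\qquad\Psi(0)=\Psi_0,
\end{equation}
with $q=q_T=\|\cdot\|_\Hs^2$ and
\begin{equation}\label{data}
\begin{gathered}
b_2\in W^{2,\infty}(\Omega;\RR),\qquad f\in L^2(0,T;V)\cap C([0,T];\Hs),\\
\Psi_0,\Psi_{dT}\in V,\qquad\Psi_d\in C([0,T];V).
\end{gathered}
\end{equation}
This is \eqref{state} with $\A=i\A_0$, $\B_1=0$ and $\B_2=-ib_2$.

\subsection{Optimality conditions}

\begin{theorem}\label{thm:schr}
Consider the state equation \eqref{schr} with data as in \eqref{data}.
\begin{itemize}
\item[(i)] If $\uh$ is a local solution in $L^\infty(0,T)$, then \eqref{first} holds, $\hatQ\ge0$ on $PC_2$, and $R\ge0$ on singular arcs.
\item[(ii)] Let $\uh\in\Uad$ satisfy \eqref{first} and \eqref{struct}. Then weak quadratic growth holds iff $\hatQ+\hatQ_{BB}$ is uniformly positive on $\hPC$. If there is no bang-bang junction, this means that $\hatQ$ is uniformly positive on $PC_2$.
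\end{itemize}
\end{theorem}

\begin{proof}
We check \eqref{hyp} with $E_1=V$. By the spectral theorem, $e^{-it\A_0}$ is a strongly continuous group on both $\Hs$ and $V$. Also $\B_2\in\mathcal L(V)$, $\A^*=-\A$ and $\B_2^*=-\B_2$. Solving the state equation and then the costate equation in $V$, we get $\Psih,\ph\in C([0,T];V)$.

For $y\in\dom(\A_0)$, Leibniz' rule gives
\[
\A_0(b_2y)-b_2\A_0y=-2a\nabla b_2\cdot\nabla y-y\ddiv(a\nabla b_2)=:M_1y,
\]
with $M_1\in\mathcal L(V,\Hs)$. This proves \eqref{hyp}(i), and \eqref{hyp}(ii) with $M_2=M_1\B_2+\B_2M_1$. Being a commutator of symmetric operators, $M_1$ is skew-symmetric on $\dom(\A_0)$, hence on $V$. Thus $M_1^*\ph=-M_1\ph$ and $M_2^*\ph=M_2\ph$ belong to $C([0,T];\Hs)$. Since $f$ is continuous, \eqref{hyp}(iii) holds, and so does \eqref{diff} by Remark~\ref{rem:C1}.

Now (i) follows from Proposition~\ref{prop:nec} and Lemma~\ref{lem:R} with $\beta=\alpha=0$, and (ii) from Theorem~\ref{thm:bb} and Lemma~\ref{lem:cone}.
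\end{proof}

\section{An example}\label{sec:ex}

We show that neither implication of Theorem~\ref{thm:main} can be reversed. Take $\Hs=E_1=\CC$, $T=2$, $[u_m,u_M]=[0,1]$, and the equation $\dot\Psi=iu\Psi$, $\Psi(0)=1$. Let $\uh=\one_{(0,1)}$ and, for a real parameter $c$,
\[
q=q_T=|\cdot|^2,\qquad\alpha_1=1,\qquad\Psi_d=(1+i)\Psih,\qquad\Psi_{dT}=-c\,\Psih(2).
\]
Then $b=0$ and $\ph(t)=(1+c+i(t-2))\Psih(t)$, whence
\[
\Lambda(t)=t-1,\qquad R=1,\qquad\hatQ(w,h)=\int_0^2w^2-ch^2 .
\]
So \eqref{hyp}, \eqref{first}, \eqref{struct} and \eqref{diff} hold, with $\TBB=\{1\}$. Here $PC_2=\{0\}$, while $\hPC$ consists of the pairs $(h\one_{(1,2)},h)$, on which
\[
\hatQ=(1-c)h^2,\qquad\hatQ+\hatQ_{BB}=(2-c)h^2 .
\]
By Theorem~\ref{thm:bb}, weak quadratic growth holds iff $c<2$. As a check, $\Psi[u]=e^{iw}\Psih$ gives
\[
F(u)-F(\uh)=h+\int_0^2(1-\cos w-\sin w)-c(1-\cos h),
\]
which equals $\half(2-c)s^2+O(s^3)$ for $u=\one_{(0,1+s)}$.

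For $c=3$, the form $\hatQ$ is trivially uniformly positive on $PC_2$, yet $\uh$ is not a local solution in $L^1(0,T)$. For $c=3/2$, weak quadratic growth holds, yet $\hatQ$ is negative definite on $\hPC$. Thus, with bang-bang junctions, the equivalence of \cite[Thm.~6.5]{ABK} fails for either choice of the cone, and the jump term in Theorem~\ref{thm:bb} cannot be omitted.

\end{document}
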